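\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{The Price of Parallel Plays in Budgeted Bayesian Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a budgeted Bayesian bandit, $T$ rounds of exploration precede the
choice of one of $n$ arms. With $M$ plays per round, Guha recently
obtained a $1-e^{-1}-o(1)$ fraction of the natural linear programming
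bound $\LP$, provided $u=\log(n/\LP)/(T\cdot\LP)$ tends to zero.
We show that no positive limit for $u$ suffices, and we determine
what is lost. For bounded exchangeable observations and $M\to\infty$,
the worst ratio of the optimal policy to $\LP$ is an explicit function
$f(u)$. It is strictly below $1-e^{-1}$ for every $u>0$ and decays as
$e^{-1-u}$. Without a condition on $u$, no constant factor is possible:
the worst-case integrality gap for Bernoulli arms is
$(1+o(1))\log M/\log\log M$. Both lower bounds use identical Bernoulli
arms with a two-point prior, and both are matched by explicit policies.
\end{abstract}

\section{Introduction}

Large screening experiments proceed in rounds. A breeder grows many
lines in one season, and a cluster evaluates many models at once.
More capacity admits more candidates, but the measurements of any one
candidate often have to be taken in sequence. Sequential tests
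\citep{wald1945} dismiss a poor candidate after few observations,
whereas confirming a rare good one takes many. Under a deadline,
a good candidate that is found late may never be confirmed.

Consider $n$ independent Bayesian arms with known priors and latent
means $\theta_i\in[0,1]$. In each of $T$ rounds a policy plays at most
$M$ distinct arms and sees their outcomes. It then selects one arm and
earns that arm's mean. Let $\OPT$ be the best expected reward.
The standard upper bound $\LP$ allows each arm at most $T$ plays, and
requires the totals of $MT$ plays and one selection to hold only in
expectation. The integrality gap is $\LP/\OPT$.

A small example shows what this relaxation misses. Take $n=MT$
Bernoulli arms, each with mean one with probability $1/n$ and with a
small mean $p$ otherwise. The relaxation plays every arm until its
first zero, which costs about one play per arm. Choose $p$ so that $T$
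consecutive ones identify a good arm, while $T-1$ do not. Then $\LP$ is
nearly one. A feasible policy can identify a good arm only if it plays
that arm in the first round, so $\OPT$ is about $1/T$.

The problem with $M=1$ goes back to \citet{madani2004}. LP-based
constant factors were found by \citet{GM07,GM13}, and \citet{guha2026}
raised the factor to $(1-e^{-2})/2\approx0.43$. For arbitrary $M$,
\citet[Sections~3.1 and~4.3]{guha2026} obtains $1-e^{-1}-o(1)$ in the
\emph{non-vanishing regime} $u=\log(n/\LP)/(T\cdot\LP)\to0$, by
truncating single-arm policies to depth
$O(\log(n/(\eps\LP))/(\eps^2\LP))$. That paper also explains why its
unconditional argument fails when several policies are unfinished at
the deadline. This leaves two questions. Is the regime needed for
$1-e^{-1}$? Does some constant factor hold outside it?

We answer both with matching bounds. When $u$ has a positive limit and
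$M\to\infty$, the worst value of $\OPT/\LP$ tends to
\begin{equation}\label{eq:f}
 f(u)=1-\max_{0<\alpha\le1}e^{\alpha-1}\bigl(1-\rho(u/\alpha)\bigr),
\end{equation}
where $\rho(s)\in(0,1)$ solves $\rho-1-\log\rho=s$
(Theorem~\ref{thm:curve}). Here $\alpha$ is the fraction of the horizon
needed to confirm a good arm, and $\rho(u/\alpha)$ is the relative
value of the arms it is confused with. Some numerical values follow.
\begin{center}
\begin{tabular}{lccccccc}
\toprule
$u$ & $0^+$ & $0.05$ & $0.1$ & $0.2$ & $0.5$ & $1$ & $2$\\
$f(u)$ & $0.632$ & $0.629$ & $0.617$ & $0.493$ & $0.302$ & $0.159$ & $0.052$\\
\bottomrule
\end{tabular}
\end{center}
Since $f(u)<1-e^{-1}$ for every $u>0$, the regime cannot be widened
to $u\le c$ for any $c>0$. The same examples show that the truncation
depth is optimal up to a constant factor when $M$ is unrestricted
(Corollary~\ref{cor:depth}). With no condition on $u$, the worst gap for
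Bernoulli arms is $(1+o(1))\log M/\log\log M$
(Theorem~\ref{thm:gap}), so the example above is asymptotically extremal.

Section~\ref{sec:examples} gives the lower bounds. The matching
policies start arms at staggered times (Section~\ref{sec:stagger}) and
must therefore shorten the experiments that start late.
Section~\ref{sec:quantiles} does this with quantile tests, and
Section~\ref{sec:bernoulli} by inserting fictitious zeros.
Our lower bounds limit guarantees measured against $\LP$; they are not
hardness results against $\OPT$. We do not determine the unconditional
gap for larger observation alphabets.

\subsection{Related work}

\paragraph{Relaxations and late payoffs.}
The model and relaxation are those of \citet[Section~3.1]{guha2026},
with one terminal selection. The gaps shown there for martingale
payoffs are constants. Unbounded gaps are known when an arm pays only
at the end of a long chain; this motivates the time-indexed relaxations
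of \citet{gupta2011} and \citet{Ma18}, and see
\citet[Section~2.4]{guha2026}. Our examples create the same effect
with Bernoulli posteriors. For rewards collected during play,
\citet{guha2026b} gives LP-based guarantees that also allow several
plays per round.

\paragraph{Search for a rare arm.}
Two-point priors, and the rule that abandons an arm when its likelihood
ratio falls, are studied by \citet{lai2011} and
\citet{chandrasekaran2014}. The asymmetry between dismissal and
confirmation also underlies sequential sparse recovery
\citep{malloy2014}. We use these ideas in Section~\ref{sec:examples}.
Those papers count total samples, whereas our loss comes from the
number of rounds.

\paragraph{Parallel pure exploration.}
\citet{jun2016} identify top arms from batches with a per-arm cap, and
\citet{thananjeyan2021} bound the sample cost of identification under
a deadline. Their benchmarks are not Bayesian relaxations. Keeping a
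top quantile of the arms is familiar from median elimination
\citep{evendar2006}. The padding in Section~\ref{sec:bernoulli} is
similar in spirit to sample amplification \citep{axelrod2020}.

\section{Policies and relaxations}
\label{sec:model}

Each arm has a latent distribution on a finite subset of $[0,1]$, drawn
independently from a known prior, with mean $\theta_i$. Given this
distribution its observations are iid. We call such instances
\emph{exchangeable}, and \emph{Bernoulli} when the observations lie in
$\{0,1\}$. Under any policy, the posterior of an arm depends only on its
own observations. Machines beyond the $n$th are useless, so we take
$M\le n$. Logarithms are natural.

\paragraph{Local policies.}
A local policy $P_i$ plays arm $i$ a random number $\tau_i\le T$ of
times and then selects it ($I_i=1$) or quits ($I_i=0$). The relaxation is
\begin{equation}\label{eq:lp}
 \LP=\max_{\{P_i\}}\Bigl\{\sum_i\E[\theta_iI_i]:\
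      \sum_i\E I_i\le1,\ \sum_i\E\tau_i\le MT\Bigr\}.
\end{equation}
A global policy induces feasible local policies, so
$\OPT\le\LP\le1$. We assume $\LP>0$. \emph{Work} means the expected
total number of plays. Given one event for each arm, their \emph{mass}
is the sum of their probabilities.

\paragraph{Standard bounds.}
Put $\phi(Q)=(1-e^{-Q})/Q$, with $\phi(0)=1$. For independent
$Z_i\ge0$ we have $\Prb(\max_iZ_i>y)\ge1-\exp(-\sum_i\Prb(Z_i>y))$.
Since $1-e^{-t}\ge\phi(Q)t$ on $[0,Q]$, integration gives
\begin{equation}\label{eq:max}
 \E\max_iZ_i\ge\phi(Q)\sum_i\E Z_i
 \qquad\text{if }\sum_i\Prb(Z_i>0)\le Q.
\end{equation}
Define
\[
 K(r)=r-1-\log r,\qquad D(v,p)=vK(p/v)=v\log(v/p)-v+p.
\]
An observation $X\in[0,1]$ of mean $\theta$ has variance at most
$\theta$, and $\E e^{\lambda X}\le\exp(\theta(e^\lambda-1))$. Hence the
average $\widehat\theta$ of $\ell$ observations satisfies
\begin{equation}\label{eq:tails}
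 \Prb(\widehat\theta\ge t)\le e^{-\ell D(t,p)}\quad(\theta\le p\le t),
 \qquad
 \Prb\bigl(\widehat\theta\le(1-\eps)\theta\bigr)\le\frac1{\eps^2\ell\theta}.
\end{equation}

\subsection{The two exact gaps}

\begin{theorem}\label{thm:curve}
Fix $u>0$, and let $f$ be as in \eqref{eq:f}.
\begin{enumerate}
\item[(a)] Every sequence of exchangeable instances with $M\to\infty$
and $\limsup\log M/(T\cdot\LP)\le u$ has $\liminf\OPT/\LP\ge f(u)$.
\item[(b)] There is a sequence of instances with $M\to\infty$, each
consisting of identical Bernoulli arms with a two-point prior, such that
\[
 \frac{\log M}{T\cdot\LP}\to u,\qquad
 \frac{\log(n/\LP)}{T\cdot\LP}\to u,\qquad
 \frac{\OPT}{\LP}\to f(u).
\]
\end{enumerate}
\end{theorem}

As $M\le n/\LP$, the theorem gives the exact ratio whether $u$ is
defined by $\log M$ or by $\log(n/\LP)$.

\begin{theorem}\label{thm:gap}
The supremum of $\LP/\OPT$ over Bernoulli instances with $M$ plays per
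round, over all $n$, $T$ and priors, is $(1+o(1))\log M/\log\log M$ as
$M\to\infty$.
\end{theorem}

\subsection{The shape of the limiting ratio}

The function $\rho$ inverts $K$ on $(0,1]$. Thus $1-\rho$ is increasing
and concave and vanishes at zero. For $0<r<1$ put
\begin{equation}\label{eq:series}
 \kappa(r)=\frac{K(r)}{(1-r)^2}=\sum_{j\ge0}\frac{(1-r)^j}{j+2},\qquad
 \sigma(r)=r\kappa(r)=\frac12-\sum_{j\ge1}\frac{(1-r)^j}{(j+1)(j+2)}.
\end{equation}
So $\kappa$ decreases, while $\sigma$ increases and is at most $1/2$.
Differentiating $K(\rho(s))=s$ gives
\begin{equation}\label{eq:elasticity}
 -s\rho'(s)=(1-\rho(s))\,\sigma(\rho(s)).
\end{equation}

\begin{proposition}\label{prop:shape}
The function $f$ is positive, continuous and nonincreasing, and
$f(u)<1-e^{-1}$ for all $u>0$. As $u\to0$,
\[
 f(u)=1-e^{-1}-(1+o(1))\frac{u}{e\log(1/u)}.
\]
For $u\ge1/3$ we have $f(u)=\rho(u)$, and $\rho(u)\sim e^{-1-u}$ as
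$u\to\infty$.
\end{proposition}

\begin{proof}
Write $g=1-f$. The maximand in \eqref{eq:f} tends to $e^{-1}$ as
$\alpha\to0$. It exceeds $e^{-1}$ for small $\alpha$ because
$\rho(s)\le e^{-s}$. So the maximum is attained and $e^{-1}<g<1$.
Concavity of $1-\rho$ gives $g(u)\le g(cu)\le cg(u)$ for $c\ge1$, which
proves monotonicity and continuity.

Substituting $r=\rho(u/\alpha)$ gives
\[
 \log(eg(u))=\max_{0<r\le\rho(u)}\{u/K(r)+\log(1-r)\}.
\]
The choice $r=u/\log^2(1/u)$ yields $(1-o(1))u/\log(1/u)$. A maximizer
has positive value, so $r<u/K(r)$ and $r<1-e^{-1}$. Hence $r=O(u)$ and
$K(r)\ge(1-o(1))\log(1/u)$, which gives the matching bound.

By \eqref{eq:elasticity}, the logarithmic derivative of the maximand in
$\alpha$ is $1-\sigma/\alpha$, which is nonnegative on $[1/2,1]$. For
$\alpha\le1/2$ the maximand is below $e^{-1/2}$. Since
$K(1-e^{-1/2})<1/3$, the choice $\alpha=1$ is optimal for $u\ge1/3$.
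Finally, $\rho(u)=e^{-1-u+\rho(u)}$.
\end{proof}

\section{Tight examples}
\label{sec:examples}

\subsection{A good arm that takes a fraction of the horizon to confirm}

Fix $u>0$, $\alpha\in(0,1)$ and $\gamma\in(0,1/2)$. Let
$r=\rho(u/\alpha)$, so that $\alpha K(r)=u$. As $T\to\infty$, put
\[
 v=T^{-1/2},\qquad x=Tv,\qquad M=\lceil e^{ux}\rceil,\qquad
 \pi=\frac1{\Delta MT},\qquad n=\Bigl\lfloor\frac1{\gamma\pi}\Bigr\rfloor,
\]
where $\Delta=\mathrm{KL}(\mathrm{Ber}(rv)\,\|\,\mathrm{Ber}(v))=\Theta(v)$.
Each arm is independently \emph{good}, with mean $v$, with probability
$\pi$. Otherwise it is \emph{bad}, with mean $rv$. Note that
$\log(1/\pi)=(u+o(1))x$ and $n\pi\to1/\gamma$.

\begin{proposition}\label{prop:example}
On these instances,
\[
 (1-\gamma-o(1))v\le\LP\le v,\qquad
 \OPT\le\bigl(1-e^{\alpha-1}(1-r)+o(1)\bigr)v.
\]
\end{proposition}

\begin{proof}
Draw $T$ observations for every arm in advance. Let $\Lambda_t$ be the
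likelihood ratio of good to bad after an arm's first $t$ observations.
For a good arm, $\log\Lambda_t$ is a random walk whose steps have mean
$(K(r)+o(1))v$ and variance $O(v)$. Kolmogorov's inequality gives, for
each fixed $\eta>0$,
\begin{equation}\label{eq:typical}
 \Prb\Bigl(\max_{t\le T}|\log\Lambda_t-tvK(r)|>\eta x
      \Bigm|\text{good}\Bigr)\to0.
\end{equation}

\paragraph{The LP value.}
All means are at most $v$, so $\LP\le v$. Consider the local policy
that quits as soon as $\Lambda_t\le1-\gamma$. If this does not happen
within $T$ plays, it selects exactly when $\Lambda_T\ge x/\pi$.

For a good arm, $1/\Lambda_t$ is a nonnegative martingale, so the
barrier is hit with probability at most $1-\gamma$. By
\eqref{eq:typical} and $K(r)>u$, a good arm is selected with
probability at least $\gamma-o(1)$. By Markov's inequality, a bad arm is
selected with probability at most $\pi/x$. The selected good mass is
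therefore at least $1-o(1)$, and the selected bad mass is $o(1)$.

At termination $\Lambda_\tau\ge(1-\gamma)(1-v)$. Wald's identity gives
$\Delta\,\E[\tau\mid\text{bad}]\le-\log(1-\gamma)+o(1)$, and good arms
contribute work at most $T/\gamma$. For large $T$ the total work is at most
\[
 \Bigl(\frac{-\log(1-\gamma)}\gamma+o(1)\Bigr)MT\le\frac{MT}{1-\gamma}.
\]
Run each policy with probability $1-\gamma$. If the selection mass
exceeds one, keep each selection with the common probability that
reduces it to one. The result is feasible and has value at least
$(1-\gamma-o(1))v$.

\paragraph{The rate of discovery.}
Fix a global policy, $\eps\in(0,\alpha/2)$ and $H>1$. Let
$T_1=\lceil(1-\alpha+2\eps)T\rceil$, and let $\Lambda^i$ be the
likelihood ratio of arm $i$ after round $T_1$. Write $\E_0$ for
expectation when every arm is bad. Then $\E_0\Lambda^i=1$, and
$-\E_0\log\Lambda^i$ is $\Delta$ times the expected number of plays of
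arm $i$ by that round. Hence $\sum_i\E_0K(\Lambda^i)\le\Delta MT_1$.
As $K\ge0$ and $K(z)/z$ increases for $z\ge1$,
\begin{equation}\label{eq:rate}
 \pi\sum_i\E_0\bigl[\Lambda^i\ind\{\Lambda^i\ge H\}\bigr]
 \le\frac H{K(H)}\cdot\frac{T_1}T.
\end{equation}
Let $\mathcal E$ be the event that no good arm has $\Lambda^i\ge H$.
When the set of good arms is $S$, the history has density
$\prod_{i\in S}\Lambda^i$ relative to the all-bad law. Summing over $S$,
\[
 \Prb(\mathcal E)=\E_0\prod_i(1+\xi_i),\qquad
 \xi_i=\pi\bigl(\Lambda^i\ind\{\Lambda^i<H\}-1\bigr).
\]
Here $|\xi_i|\le\pi H\to0$, and $-\sum_i\E_0\xi_i$ is the left side of
\eqref{eq:rate}. Jensen's inequality and $\log(1+\xi)\ge\xi-\xi^2$ for
$|\xi|\le1/2$ give
\begin{equation}\label{eq:miss}
 \Prb(\mathcal E)\ge
 \exp\Bigl(-\frac H{K(H)}\cdot\frac{T_1}T-n\pi^2H^2\Bigr),
 \qquad n\pi^2\to0.
\end{equation}

\paragraph{Late discoveries cannot be confirmed.}
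The expected number of good arms is bounded. So with probability
$1-o(1)$, no good arm has the deviation in \eqref{eq:typical} with
$\eta=\eps K(r)/2$. Suppose that this holds and that $\mathcal E$ occurs.
Every good arm has then had fewer than $\eps T$ plays by round $T_1$,
since otherwise $\log\Lambda^i\ge\eta x>\log H$. It gets at most one play
in each later round, so it has at most $(\alpha-\eps)T$ plays in total.
Its final likelihood ratio is at most $e^{(u-\eta)x}$. For large $T$,
its posterior probability of being good is at most $\delta=e^{-\eta x/2}$.

The probability that the selected arm is good and has posterior
probability at most $\delta$ is at most $\delta$. Thus the selected arm
is good with probability at most $1-\Prb(\mathcal E)+o(1)$, uniformly over
policies. In \eqref{eq:miss} let $T\to\infty$, then $H\to\infty$ and
$\eps\to0$. The selected arm is bad with probability at least
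$e^{\alpha-1}-o(1)$, which proves the bound on $\OPT$.
\end{proof}

Now let $\gamma\to0$, let $\alpha$ approach a maximizer in
\eqref{eq:f}, and let $T$ grow sufficiently fast. Then $\LP\sim v$, both
$\log M$ and $\log(n/\LP)$ are $(u+o(1))x$, and
$\limsup\OPT/\LP\le f(u)$. Together with part (a), proved in
Section~\ref{sec:quantiles}, this gives Theorem~\ref{thm:curve}(b).

\begin{corollary}[Truncation depth]\label{cor:depth}
Fix $r,\zeta\in(0,1)$. There are Bernoulli instances with
$\log(n/\LP)\sim\log n\to\infty$ on which local policies of depth at most
$(1-\zeta)\log n/(K(r)\,\LP)$ attain at most $(r+o(1))\LP$ in
\eqref{eq:lp}.
\end{corollary}

\begin{proof}
Use the instances above with $\alpha=1/2$ and $u=K(r)/2$. For small
$\gamma$ and large $T$, the depth is at most $(1-\zeta/2)\alpha T$.
By \eqref{eq:typical}, for some $\delta\to0$, the good arms whose
posterior probability exceeds $\delta$ within this depth have mass $o(1)$.
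The other selected good arms have mass at most
$\delta\sum_i\E I_i\le\delta$. The value is thus at most $(r+o(1))v$.
Let $\gamma\to0$ slowly.
\end{proof}

Since $K(1-\eps)\sim\eps^2/2$, retaining a $1-O(\eps)$ fraction of $\LP$
requires depth of order $\log n/(\eps^2\LP)$.

\subsection{A good arm that takes the whole horizon to confirm}

\begin{proposition}\label{prop:unbounded}
For all large $M$ there is a Bernoulli instance with $\LP=1-o(1)$ and
$\OPT\le(1+o(1))\log\log M/\log M$.
\end{proposition}

\begin{proof}
Let $T=\lfloor\log M/\log\log M\rfloor$, $n=MT$ and
$p=(M^2T)^{-1/(2T-1)}$. Each arm has mean one with probability $1/n$ and
mean $p$ otherwise. Since $p\le M^{-1/T}\le1/\log M$, the quantity
$\omega=(Tp)^{-1/2}$ tends to infinity. The definition of $p$ gives
$np^T=1/\omega$ and $np^{T-1}=T\omega$.

Play each arm until its first zero, and select it after $T$ ones.
The work is at most $n/(1-p)+T$, the selection mass is at most
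$1+1/\omega$, and the reward is at least one. Running each policy with a
suitable probability $1-o(1)$ shows $\LP=1-o(1)$.

For a global policy, the arms played in the first round include one of
mean one with probability at most $M/n=1/T$. Any other arm has at most
$T-1$ plays. Its posterior odds of having mean one are at most
$1/((n-1)p^{T-1})=o(1/T)$. Hence $\OPT\le p+1/T+o(1/T)=(1+o(1))/T$.
\end{proof}

\section{Staggered execution}
\label{sec:stagger}

Both matching policies use one scheduling rule. Each arm independently
follows a \emph{procedure}. The procedure either stays idle or draws a
delay $d_i\in\{0,\ldots,T-1\}$ before playing. It then makes
$\tau_i'\le T-d_i$ plays and may \emph{nominate} its arm. Let $Y_i$ be the
arm's posterior mean at the end of the complete procedure if it
nominates, and zero otherwise.

List the non-idle procedures by nondecreasing delay. Whenever fewer
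than $M$ are running, start the next one. Every running procedure makes
one play per round. After round $T$, select an arm of largest posterior
mean, and write $\ALG$ for the expected reward.

\begin{lemma}\label{lem:stagger}
Let $0<\eps<1$, and suppose that for every $d$,
\begin{equation}\label{eq:load}
 \sum_i\E[\tau_i'\ind\{d_i\le d\}]\le(1-\eps)M(d+1).
\end{equation}
If every delay in use satisfies $T/(\eps^2M(d+1))\le\delta$, then
$\ALG\ge\E\max_iY_i-\delta\sum_i\E Y_i$.
\end{lemma}

\begin{proof}
Condition on all outcomes and coins of arm $i$, with $d_i=d$, and put
$W=\sum_{j\ne i}\tau_j'\ind\{d_j\le d\}$. Procedure $i$ finishes if it
starts by round $d+1$. Otherwise earlier procedures fill the first
$d+1$ rounds, so $W\ge M(d+1)$. The terms of $W$ are independent and lie
in $[0,T]$, so its variance is at most $TM(d+1)$. By \eqref{eq:load} and
Chebyshev's inequality, procedure $i$ is unfinished with conditional
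probability at most $\delta$. Dropping the unfinished procedures lowers
$\max_iY_i$ by at most the sum of their $Y_i$.
\end{proof}

\section{Confirmation by quantiles}
\label{sec:quantiles}

This section proves Theorem~\ref{thm:curve}(a). We follow the LP
policies for a short time and replace the rest by tests that keep a
fixed mass of the best-looking arms. If such a test rejects a valuable
arm, then the arms it keeps are themselves fairly valuable. They supply
a floor $p$ on the reward, and the loss is a trade-off between this
floor and the time needed to distinguish an arm from it.

By continuity of $f$, we may assume $\log M\le uT\cdot\LP$. In particular
$T\cdot\LP\to\infty$ and $T\to\infty$. For $p>0$ define
\[
 \alpha_p(v)=
 \begin{cases}\min\{1,u/D(v,p)\},&v>p,\\ 1,&v\le p,\end{cases}
 \qquad \beta_p(v)=1-\alpha_p(v).
\]
With values in units of $\LP$, $\beta_p(v)$ is the fraction of starting
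times that leave enough rounds to distinguish $v$ from $p$.

\subsection{Replace continuation by two filters}

Fix an integer $B>10$ and put $\eps=1/B$, $k=\lfloor\eps T\rfloor$ and
$m=\lfloor\eps k\rfloor$. All $o(\cdot)$ terms are for fixed $B$.
Let $\{P_i\}$ be optimal in \eqref{eq:lp}.

A \emph{filter} of length $\ell$ and capacity $c$ takes $\ell$ fresh
observations of each entering arm. It passes the arm if their average
exceeds a threshold, breaking a tie by an independent coin. The
threshold and the coin's bias are fixed in advance, from the priors,
so that the passing mass is $c$. If the entering mass is at most $c$,
every arm passes and we call the threshold $-\infty$. A filter of
length zero passes all entering arms with one common probability.

Each arm independently joins class $b\in\{1,\ldots,B-3\}$ with
probability $(1-4\eps)\eps$ for each $b$, and is otherwise idle.
An arm of class $b$ has delay $bk$ and proceeds as follows.
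\begin{enumerate}
\item Run $P_i$ for at most $k$ plays. If it selects, nominate and stop.
If it quits, stop. If it asks for another play, call the arm \emph{deep}.
\item Apply a filter of length $m$ and capacity $\eps M$ to deep arms.
This filter is common to all classes and is calibrated as if no arm
were idle.
\item Apply a filter of length $\ell_b=(B-3-b)k$ and capacity $2B$ to the
survivors in class $b$. Arms that pass are \emph{finalists}.
\item Play each finalist $k$ more times and nominate it.
\end{enumerate}
This takes at most $(B-b)k\le T-bk$ plays. The procedures are independent
because the thresholds are deterministic. Let $V_i=\theta_i$ for a
finalist and $V_i=Y_i$ otherwise.

\begin{lemma}\label{lem:value}
The staggered execution satisfies $\ALG\ge\E\max_iV_i-o(\LP)$. Moreover,
$\sum_i\E V_i\le3B^2\LP$ for large $M$.
\end{lemma}

\begin{proof}
If no arm were idle, the deep mass would be at most $MT/k$.
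The work of one class is therefore at most
\[
 (1-4\eps)\eps\,\bigl(MT+m\cdot MT/k+T\cdot\eps M\bigr)+2Bk
 \le(1-2\eps)\eps MT+2Bk\le(1-\eps)Mk
\]
for large $M$. This gives \eqref{eq:load}, and
Lemma~\ref{lem:stagger} applies with $\delta=T/(\eps^2Mk)=o(1)$.

The nomination mass is at most $1+2B^2\le3B^2$. Selecting each nominee
with probability $1/(3B^2)$ is feasible in \eqref{eq:lp}, so
$\sum_i\E V_i=\sum_i\E Y_i\le3B^2\LP$.
For a finalist, the posterior mean has conditional squared error no
larger than that of the average in step~4. Thus
$\sum_i\E(V_i-Y_i)^2\le3B^2\LP/k$. By Cauchy--Schwarz,
$\sum_i\E|V_i-Y_i|\le3B^2\sqrt{\LP/k}$, which is $o(\LP)$ because
$k\cdot\LP\to\infty$.
\end{proof}

\subsection{Charge rejections to the floor}

Let $p$ be the least number $y\ge\eps$ such that the finalists with
$\theta_i>y\LP$ have mass at most $B$. If $p>\eps$, then for every $y<p$
this mass exceeds $B$. Lemma~\ref{lem:value} gives $p\le3B$.

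\begin{lemma}\label{lem:pass}
For large $M$ the following holds. Condition on a latent distribution
of mean $v\LP$ and on a run of $P_i$ that is deep. Put
$v'=((1-\eps)v-\eps)^+$. Over its class and its fresh observations, the
arm becomes a finalist with probability at least $\beta_p(v')-10\eps$.
\end{lemma}

\begin{proof}
We may assume $\beta_p(v')>0$, so $v'>p$ and $\alpha_p(v')=u/D(v',p)$.

The first threshold is at most $(p+\eps)\LP$. If not, the survivors have
mass $\eps M$. By \eqref{eq:tails}, those with $\theta_i\le p\LP$ have
mass at most
\[
 (MT/k)\exp\bigl(-m\cdot\LP\cdot D(p+\eps,p)\bigr)=o(M),
\]
uniformly in $p\in[\eps,3B]$. The second filter of class $B-3$ has length
zero, so its finalists are a random subsample of the survivors, of mass
$2B$. More than half of this mass has $\theta_i>p\LP$, contrary to the
definition of $p$.

If $\ell_b\ge\alpha_p(v')T$, the second threshold of class $b$ is at most
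$v'\LP$. If not, its finalists have mass $2B$. Those with
$\theta_i\le p\LP$ have mass at most
\[
 M\exp\bigl(-\ell_b\cdot\LP\cdot D(v',p)\bigr)\le Me^{-uT\cdot\LP}\le1,
\]
which gives the same contradiction.

In such a class both thresholds are below $(1-\eps)v\LP$, and both
filters have length at least $m$. As $v\ge\eps$, \eqref{eq:tails} shows
that the arm passes both with probability at least
$1-2/(\eps^3m\cdot\LP)=1-o(1)$. Since $T/k\le B+1$ for large $T$, there
are at least $\beta_p(v')B-5$ such classes. Multiply by the class
probability $(1-4\eps)\eps$.
\end{proof}

For the analysis, complete every $P_i$, using observations beyond the
$k$th that are conditionally independent of those in steps 2--4.
Define $U_i$ so that $U_i\LP$ is the posterior mean if $P_i$ selects
within $k$ plays, is $\theta_i$ if it selects later, and is zero if it
quits. Then $\sum_i\E U_i=1$ and $\sum_i\Prb(U_i>0)\le1$. Put
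$U_i'=((1-\eps)U_i-\eps)^+$. There is a random variable $U\ge0$ with
$\Prb(U>y)=\sum_i\Prb(U_i'>y)$ for all $y\ge0$, and
$1-2\eps\le\E U\le1$.

A selection within $k$ plays is nominated with probability at least
$1-7\eps$. Together with Lemma~\ref{lem:pass}, this gives
\[
 \sum_i\Prb(V_i>y\LP)\ge\mu(y)-10\eps\Prb(U>y),\qquad
 \mu(y)=\E[\beta_p(U)\ind\{U>y\}].
\]
We use this bound for $y\ge p$ and the definition of $p$ for $y<p$.
Since $1-e^{-t}$ is $1$-Lipschitz on $t\ge0$ and $\mu(y)\le\E\beta_p(U)$,
\begin{align}
 \frac{\E\max_iV_i}{\LP}
 &\ge(1-e^{-B})(p-\eps)+\int_p^\infty(1-e^{-\mu(y)})\,dy-10\eps\notag\\
 &\ge(1-\eps)\Bigl(p+\phi\bigl(\E\beta_p(U)\bigr)\,
        \E[(U-p)\beta_p(U)]\Bigr)-11\eps.\label{eq:floor}
\end{align}

\subsection{A single value is the worst case}

It remains to minimize the right side of \eqref{eq:floor} over $p$ and
the law of $U$. Jensen's inequality will reduce this to the following
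statement in two variables.

\begin{lemma}\label{lem:calculus}
Let $C=1-\phi$. For $\alpha,v\in(0,1]$, with $r=\rho(u/(\alpha v))$,
\[
 \Phi(\alpha,v):=v\,e^{\alpha-1}(1-r)+(1-v)\,C(1-\alpha)\le1-f(u).
\]
\end{lemma}

\begin{proof}
We have $C(\beta)=\int_0^1(1-e^{-\beta t})\,dt$. So $C$ is increasing and
concave, with $C(1)=e^{-1}$ and $C'(1)=1-2e^{-1}$. Also $-C''/C'\le2/3$,
because this ratio is the mean of a density on $[0,1]$ proportional to
$te^{-\beta t}$.

Extend $\Phi$ continuously to $[0,1]^2$ by setting $r=0$ when
$\alpha v=0$. On those two sides $\Phi\le e^{-1}\le1-f(u)$. On $v=1$ the
claim is the definition of $f$. On $\alpha=1$, concavity of $1-\rho$ gives
$\Phi=v(1-\rho(u/v))\le1-\rho(u)\le1-f(u)$. It suffices to exclude an
interior maximum.

Write $\beta=1-\alpha$, $A=e^{-\beta}(1-r)$, $\kappa=\kappa(r)$,
$\sigma=\sigma(r)$ and $z=1-\sigma/\alpha$. By \eqref{eq:elasticity},
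$\alpha\,\partial_\alpha r=v\,\partial_vr=(1-r)\sigma$. The equations
$\partial_v\Phi=0$ and $\partial_\alpha\Phi=0$ become
\begin{equation}\label{eq:critical}
 (1-r)(1-\sigma)=e^\beta C(\beta),\qquad vAz=(1-v)C'(\beta).
\end{equation}
The second forces $z>0$, that is, $\alpha>\sigma$.

\paragraph{The case $r\le1/10$.}
The tangent to $C$ at one gives
\[
 e^\beta C(\beta)\le e^{-\alpha}(1-(e-2)\alpha)
 \le e^{-(e-1)\alpha}<e^{-(e-1)\sigma}.
\]
Since $1.73<\kappa(1/10)<1.74$, \eqref{eq:series} gives $\sigma\le0.174$
and $r\le\sigma/1.73$. Using $-\log(1-t)\le t+t^2/(2(1-t))$,
\[
 -\log\bigl((1-r)(1-\sigma)\bigr)\le1.056\,r+1.106\,\sigma
 \le1.717\,\sigma<(e-1)\sigma.
\]
These two bounds contradict the first equation in \eqref{eq:critical}.

\paragraph{The case $r>1/10$.}
By \eqref{eq:series},
\[
 \Bigl(1+\frac{4r}3\Bigr)\kappa
 =\frac76+\sum_{j\ge1}\frac{(3j-1)(1-r)^j}{3(j+1)(j+2)}.
\]
This decreases in $r$ and is below two at $r=1/10$. Hence
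$2-(1+r)\kappa>\sigma/3$. Direct differentiation gives
$(1-r)\sigma'(r)=(1+r)\kappa-1$, and so
\[
 \partial_\alpha z=\frac{\sigma\,(2-(1+r)\kappa)}{\alpha^2}
 >\frac{(1-z)^2}3.
\]
Using the second equation in \eqref{eq:critical},
\[
 \frac{\partial_\alpha^2\Phi}{vA}
 =z^2+\partial_\alpha z+z\,\frac{C''(\beta)}{C'(\beta)}
 >z^2+\frac{(1-z)^2}3-\frac{2z}3=\frac{(2z-1)^2}3\ge0.
\]
The critical point is not a maximum.
\end{proof}

\begin{lemma}\label{lem:variational}
If $p>0$, $U\ge0$ and $0<c\le\E U<\infty$, then
\[
 p+\phi\bigl(\E\beta_p(U)\bigr)\,\E[(U-p)\beta_p(U)]\ge c\,f(u/c).
\]
\end{lemma}

\begin{proof}
Let $v_*>p$ solve $D(v_*,p)=u$. Replacing $U$ by $\max\{U,v_*\}$ leaves
the left side unchanged. Since $cf(u/c)$ increases in $c$, we may then
take $c=\E U$. As $D$ is homogeneous of degree one, dividing $U$, $p$ and
$u$ by $c$ reduces to $\E U=c=1$.

On $[v_*,\infty)$ we have $\alpha_p=u/D(\cdot,p)$, which is decreasing.
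It is also convex: with derivatives in the first argument,
$DD''=K(p/v)\le\frac12\log^2(v/p)=\frac12(D')^2$. Put
$\alpha=\E\alpha_p(U)$ and $\beta=1-\alpha$, and let $v\ge v_*$ solve
$\alpha_p(v)=\alpha$. Jensen's inequality gives $v\le1$.

Let $h$ be the inverse of the convex increasing function
$y\mapsto D(p+y,p)$ on $y\ge0$. Then $h$ is concave, and so is
$a\mapsto ah(u/a)$. At $a=\alpha_p(U)$ the latter equals
$(U-p)\alpha_p(U)$. A second use of Jensen's inequality gives
$\E[(U-p)\alpha_p(U)]\le(v-p)\alpha$. Therefore
\[
 \E[(U-p)\beta_p(U)]\ge(v-p)\beta+1-v.
\]
Since $p=v\rho(u/(\alpha v))$, the left side of the lemma is at least
\[
 p+(1-e^{-\beta})(v-p)+\phi(\beta)(1-v)=1-\Phi(\alpha,v)\ge f(u).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curve}(a)]
Lemma~\ref{lem:value}, \eqref{eq:floor} and Lemma~\ref{lem:variational} give
\[
 \liminf\frac{\OPT}{\LP}\ge
 (1-\eps)(1-2\eps)\,f\Bigl(\frac u{1-2\eps}\Bigr)-11\eps.
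\]
Let $B\to\infty$ and use the continuity of $f$.
\end{proof}

\section{Beyond bounded \texorpdfstring{$u$}{u}: Bernoulli arms}
\label{sec:bernoulli}

Proposition~\ref{prop:unbounded} is the lower bound in
Theorem~\ref{thm:gap}. For the upper bound, a policy that starts $d$
rounds late will treat $d$ of its observations as zeros without playing.
We first choose LP policies for which these zeros add no selections and
little work.

\subsection{Monotone policies}

A deterministic local policy reads a tape $X\in\{0,1\}^T$ from left to
right. Call it \emph{monotone} if, whenever it quits on $X$ after $t$
plays, it quits after at most $t$ plays on every tape $X'\le X$.

\begin{lemma}\label{lem:monotone}
For Bernoulli arms, \eqref{eq:lp} has an optimal solution in which every
local policy is a mixture of monotone policies.
\end{lemma}

\begin{proof}
Let $r_t(s)$ be the posterior mean after $s$ ones in $t$ plays. It is
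nondecreasing in $s$, by the likelihood-ratio order. Some states are
impossible when the prior is supported on $\{0,1\}$; in that case set
$r_t(s)=\ind\{s\ge1\}$ for $t\ge1$. Let $s'$ be the next count, equal to
$s+1$ with probability $r_t(s)$ and to $s$ otherwise. Then
$\E r_{t+1}(s')=r_t(s)$, and $s'$ is stochastically nondecreasing in $s$.

Charge $\eta\ge0$ for a selection and $\lambda\ge0$ for a play. The
optimal surplus $\Psi_t$ and the difference
$\bar\Psi_t=\Psi_t-(r_t-\eta)$ satisfy
\begin{align*}
 \Psi_t(s)&=\max\{0,\ r_t(s)-\eta,\ \E\Psi_{t+1}(s')-\lambda\},\\
 \bar\Psi_t(s)&=\max\{\eta-r_t(s),\ 0,\ \E\bar\Psi_{t+1}(s')-\lambda\},
\end{align*}
without the last option at $t=T$. By backward induction, $\Psi_t$ is
nondecreasing and $\bar\Psi_t$ is nonincreasing. An optimal policy quits
if $\Psi_t=0$, otherwise selects if $\bar\Psi_t=0$, and otherwise plays.
Suppose it quits on $X$ at time $t$, and let $X'\le X$. On $X'$ we have
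$\bar\Psi>0$ before time $t$ and $\Psi=0$ at time $t$. So the policy is
monotone.

Restricting \eqref{eq:lp} to mixtures of monotone policies therefore
leaves its Lagrangian dual function unchanged. Both programs are finite
and feasible, so their values agree.
\end{proof}

\subsection{Replace missing plays by zeros}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:gap}]
Put $G=\log M/\log\log M$ and consider any sequence of instances with
$M\to\infty$. Along a subsequence with $T\cdot\LP\ge\log M$,
Theorem~\ref{thm:curve}(a) bounds the gap by a constant. If $T\le\sqrt G$,
run each LP policy with probability $1/(2T)$ and delay zero.
Lemma~\ref{lem:stagger} with $\eps=1/2$ and \eqref{eq:max} then bound the
gap by $O(T)=o(G)$. We may thus assume $T\cdot\LP<\log M$ and $T>\sqrt G$.

Fix $\eps\in(0,1/10)$ and put $j=\lceil(1+2\eps)G\rceil$. Each arm draws
a monotone policy from its mixture in Lemma~\ref{lem:monotone}, and a
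uniform delay $d\in\{0,\ldots,T-1\}$. If $d+1\ge T/\sqrt M$ and
$d<\eps T$, it is active with probability $1-2\eps$. In all other cases
it is idle.

An active arm draws a uniform set $S\subseteq\{1,\ldots,T\}$ of size
$T-d$. It runs its policy on the tape $X_t'=X_t\ind\{t\in S\}$, where $X$
is a tape of true observations. Only positions in $S$ require a play.
The arm is nominated, and stops, if the policy selects or as soon as $j$
ones have been read. Below, $\tau_i$ and $I_i$ describe the run of the
original policy on $X$; they are independent of $d$ and $S$.

\paragraph{Work.}
By monotonicity, $\tau_i'\le\tau_i+TI_i$. The left side of
\eqref{eq:load} is therefore at most $(1-2\eps)(M+1)(d+1)$. For large $M$,
Lemma~\ref{lem:stagger} applies with $\delta=1/(\eps^2\sqrt M)$.

\paragraph{Reward.}
Suppose $I_i=1$. Let $F$ be the positions of the first $j$ ones of $X$,
or of all its ones if there are fewer. If $F\subseteq S$, the tapes agree
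through the $j$th one, or everywhere, so an active arm is nominated.
Put $j'=\min\{j,T\}$, so that $|F|\le j'$. Given $d$, the event
$F\subseteq S$ has probability at least
\[
 c_d=\binom{T-d}{j'}\Big/\binom T{j'},\qquad\text{where}\quad
 \sum_{d=0}^{T-1}c_d=\frac{T+1}{j'+1}
 \quad\text{and}\quad c_d\le(1-d/T)^{j'}.
\]
The excluded delays lower the average of $c_d$ by at most
$M^{-1/2}+(1-\eps)^{j'}$. This is $o(1/j')$, because $\sqrt G<j'\le j$.
For large $M$ it follows that
\[
 \sum_i\E Y_i\ge R:=\frac{(1-3\eps)\LP}{j+1}.
\]
Cancel nominations with independent coins so that equality holds.

\paragraph{Nomination mass.}
If the policy selects on $X'$, monotonicity gives $I_i=1$. These
nominations have mass at most $\Prb(d<\eps T)\le\eps+1/T$. For the rest,
put $a=G^\eps/T$. Nominees with $\theta_i>a$ have mass at most
\[
 R/a\le T\cdot\LP/G^{1+\eps}\le\log M/G^{1+\eps}=o(1).
\]
The work is at most $MT$, so the arms with $\theta_i\le a$ that show a one
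have mass at most $aMT$. Each then shows $j-1$ more ones with probability
at most $(aT)^{j-1}/(j-1)!$. The resulting mass is at most
\[
 \frac{MG^{\eps j}}{(j-1)!}=M^{1-(1-\eps)(1+2\eps)+o(1)}=o(1),
\]
where we used $G\log G\sim\log M$. The total nomination mass is thus at
most $\eps+o(1)$.

Lemma~\ref{lem:stagger} and \eqref{eq:max} now give
\[
 \OPT\ge(\phi(\eps)-o(1))R
 =\Bigl(\frac{(1-3\eps)\phi(\eps)}{1+2\eps}-o(1)\Bigr)\frac{\LP}G.
\]
Letting $\eps\to0$ completes the proof.
\end{proof}

\subsubsection*{AI Use Statement}
The results and text of this paper were produced by an AI system.

\end{document}
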